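# Learning random monotone DNF with noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson, Lee, Servedio and Wan showed that a random monotone DNF with $t=n^{\Theta(1)}$ terms of length $\lfloor\log t\rfloor$ is learnable in polynomial time from uniform random examples. We study how far this extends when each label may be flipped with an adversarially chosen probability of at most $\eta$ (Massart noise). We prove that statistical query algorithms of polynomial complexity can reach error $1/10$ if and only if $\eta\le\mathrm{polylog}(n)/\sqrt t$. Above this threshold we determine the statistical query complexity, up to a constant factor in the exponent, until it reaches $n^{\Theta(\log n)}$. The upper bounds come from a proper learning algorithm.

We also prove conditional lower bounds for arbitrary algorithms, with the same random formulas and uniform examples. If sparse noisy parities are hard to learn, no polynomial-time algorithm has constant advantage over a constant hypothesis once $\eta=n^{-o(1)}$. Under a subexponential LWE assumption the same holds for $\eta=2^{-\log^b n}$, for some $b>0$. The sharp exponent $1/2$ is proved only for statistical queries.

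## 1 Introduction

**1.1 Motivation and background.** Jackson, Lee, Servedio and Wan [JLSW08] considered the OR of $t$ independent random monotone conjunctions, each of length $k=\lfloor\log t\rfloor$. They showed that the terms of such a formula can be read off from its constant-degree Fourier coefficients. This gives a polynomial-time learning algorithm under the uniform distribution.

An average-case algorithm is more useful if the data need only be close to the model. The algorithm of [JLSW08] can be run with statistical queries (SQ), so it survives flipping every label with the *same* probability, even $0.49$ [Kea98]. Suppose instead that the flipping probability may depend on the formula and the example, and is only known to be at most $\eta$. This is *Massart noise* [MN06]. Polynomially many examples still suffice for an unbounded learner. However, the coefficients that reveal the terms have size about $1/t$, so the original analysis covers only $\eta=O(1/t)$. This paper asks how much more noise a better algorithm could tolerate.

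**1.2 Previous work.** Noiseless random monotone DNF were also studied in [JS06, Sel08]. With membership queries, random DNF can be learned agnostically [KLW10]. Angluin et al. [AEKR10] proved SQ lower bounds for random DNF under adversarial input distributions. Foroughmand-Araabi and Goliaei [FG26] recently proved a superpolynomial SQ lower bound for noiseless monotone DNF under the uniform distribution, using specially designed formulas.

The closest earlier result is due to Dachman-Soled, Feldman, Tan, Wan and Wimmer [DFT+15]. They showed that the Tribes function on $N$ variables is $O(N^{-1/3})$-close in $\ell_1$ to a bounded function with no Fourier weight up to degree $\Omega(\log N/\log\log N)$. This gives an SQ lower bound for a read-once monotone DNF hidden among irrelevant variables, under noise that is bounded on average. Their distance bound is roughly the square root of the low-degree Fourier weight, which is also the source of our exponent $1/2$. Our lower bound holds for pointwise bounded noise and for overlapping terms of any polynomial number. It reaches $n^{\Omega(\log n)}$, and it is matched by an algorithm.

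As [DFT+15] point out, the earlier reductions for agnostically learning simple monotone classes under the uniform distribution [KKMS08, FGKP09] need noise rates near $1/2$. The hardness of Massart halfspaces in [DKMR22], and of juntas and DNF in [Var26], is based on LWE but uses input distributions constructed by the reduction. We know of no earlier hardness result against general algorithms for random monotone DNF under the uniform distribution.

**1.3 Our results.** Error is always measured against the noiseless formula. The constant hypothesis $1$ typically has error $\epsilon_0+o(1)$, where $\epsilon_0=e^{-t/2^k}\in(e^{-2},e^{-1}]$.

**Theorem 1. [Informally]** *Let $t=n^{\Theta(1)}$ and $(\log^3 n)/t\le\epsilon\le1/10$. Suppose $\Lambda=t\eta^2/\epsilon$ is at most a small power of $t$, and let $D$ be the least positive integer with $(k/D)^D\ge\Lambda$. Then random monotone DNF can be properly learned to error $\epsilon$ under Massart noise of rate $\eta$ in time $n^{O(D)}$. Once $D$ exceeds a constant, every SQ algorithm needs complexity $n^{\Omega(D)}$.*

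For example, noise of rate $t^{-1/2}\log^{100}n$ can be handled in polynomial time. At rate $t^{-0.49}$, an SQ algorithm needs complexity $n^{\Omega(\log n)}$ even to improve on error $\epsilon_0$ by a constant (Theorem 8). When the noise is bounded only on average, we achieve error $O(t\eta^2\log t)$ in polynomial time (Theorem 5). So the SQ threshold has exponent $1/2$ in that model too.

**Theorem 2. [Informally]** *Let $t=n^{\Theta(1)}$. If sparse noisy parities are hard to learn, then no polynomial-time algorithm learns random monotone DNF to error $\epsilon_0-\Omega(1)$ under Massart noise of rate $n^{-o(1)}$. If LWE in dimension $\lambda$ is $2^{\lambda^\alpha}$-hard for some $\alpha>1/2$, the same holds at rate $2^{-\log^b n}$ for some $b>0$.*

**1.4 Our technique.** A term is recorded in $\binom ks$ Fourier coefficients of degree $s$, each of size about $1/t$. By Parseval's identity, the noise can corrupt only $O(t^2\eta^2)$ coefficients. We extend the structural lemma of [JLSW08] from constant degree to degree $\Omega(k)$ in Section 3, and use this redundancy in a voting procedure in Section 4.

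Both lower bounds rest on the identity $1-f=\prod_j(1-T_j)$. We write each term as $T=H_T+L_T$, where $H_T$ is hard to detect and $L_T$ is small. We then make the probability of label $0$ essentially proportional to $\prod_j(1-H_{T_j})$. At a fixed input the errors $L_{T_j}(x)$ are independent, and they largely cancel, so this is a small Massart perturbation of $f$ (Section 5). The product form lets us remove the terms one at a time.

For statistical queries, $H_T$ is the high-degree part of $T$ (Section 6). For general algorithms, we turn several noisy parities into one bit that is rarely $1$, but is almost surely $1$ when a hidden conjunction is satisfied. This bit supplies the factor $1-H_T$ without revealing $T$ (Section 7).

## 2 Preliminaries

Fix an integer $a\ge1$. Throughout, $n^{1/a}\le t\le n^a$ and $k=\lfloor\log t\rfloor$, where $\log=\log_2$. Constants may depend on $a$, and $n$ is sufficiently large.

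A random term $T$ is a uniform ordered $k$-tuple of distinct variables. We write $x_T\in\{0,1\}^k$ for their values and $T(x)$ for their conjunction. The target is $f=T_1\vee\dots\vee T_t$ with independent terms, as in [JLSW08]. For independent terms $T,T'$ and any $D\ge 1$,
$$\Pr[|T\cap T'|\ge D]\le\binom kD(k/n)^D\le(k^2/n)^D.\tag{1}$$

A noisy example is a pair $(x,y)$, where $x$ is uniform in $\{0,1\}^n$ and $y\ne f(x)$ with probability $\eta_f(x)$. The function $\eta_f$ may depend arbitrarily on $T_1,\dots,T_t$. The noise is *Massart of rate $\eta$* if $\eta_f(x)\le\eta$ for all $x$. It is *adversarial of rate $\eta$* if $\mathbf E_x\eta_f(x)\le\eta$. The error of a hypothesis $h$ is $\Pr_x[h(x)\ne f(x)]$.

An SQ algorithm of *complexity* $Q$ adaptively submits at most $Q$ functions $\psi(x,y)\in[-1,1]$. For each it receives a number within $1/Q$ of $\mathbf E\psi$. Its running time and its hypothesis are unrestricted.

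Norms and inner products refer to the uniform distribution. We put $\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and $\hat f(S)=\langle f,\chi_S\rangle$. We use Harris's inequality, which says that decreasing events are positively correlated.

Finally, let $\mu(x)=\Pr_T[T(x)=1]=\binom{|x|}k/\binom nk$. If $\big||x|-n/2\big|\le n^{2/3}$ then $\mu(x)=(1+o(1))2^{-k}$. This covers all but a $o(1)$ fraction of inputs.

## 3 Fourier coefficients of logarithmic degree

Put $c=4a$, and let $\deg(U)$ be the number of terms containing the set $U$. Call $f$ *regular* if:

**(C1)** any two of its terms share fewer than $c$ variables; and

**(C2)** $\deg(U)\le\max\{6t(k/n)^{|U|},\ \log^3n\}$ for every nonempty $U$.

**Lemma 3.** *The random formula $f$ is regular with probability $1-o(1)$.*

*Proof.* By (1), condition **(C1)** fails with probability at most $t^2(k^2/n)^c=o(1)$. The count $\deg(U)$ is binomial with mean at most $t(k/n)^{|U|}$. A binomial variable reaches $z$ with probability at most $2^{-z}$ when $z$ is at least six times its mean. Since there are $2^{O(\log^2n)}$ sets of size at most $k$, a union bound gives **(C2)**. ∎

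Define $\gamma=\exp(-2^{c+2})$ and $\delta_1=1/(8a^2(c+2))$. For constant $s$, the next lemma is essentially the structural result of [JLSW08], and the covering idea in its proof is theirs.

**Lemma 4.** *Let $f$ be regular, let $c<s\le\delta_1k$, and let $|S|=s$.*

1. *If $S$ lies in a term, then $\hat f(S)\ge\frac78\gamma2^{-k}$.*
2. *Otherwise $|\hat f(S)|\le\frac18\gamma2^{-k}$.*

*Proof.* Let $z$ be a uniform assignment to the variables outside $S$, and let $f_z$ be the restricted function. Then $\hat f(S)=\mathbf E_z\widehat{f_z}(S)$. Call a term *live* if $z$ sets all its variables outside $S$ to $1$. Call $z$ *bad* if the live terms that do not contain $S$ together cover $S$.

Suppose $z$ is not bad. If some live term does not contain $S$, its restriction absorbs the conjunction of $S$. Then $f_z$ ignores some variable of $S$, and $\widehat{f_z}(S)=0$. The same holds if no term is live. By **(C1)**, the only remaining case is the event $\mathcal E$ that exactly one term is live and it contains $S$. In that case $\widehat{f_z}(S)=2^{-s}$. Hence
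$$\big|\hat f(S)-2^{-s}\Pr[\mathcal E]\big|\le\Pr[z\text{ is bad}].$$

If no term contains $S$, then $\Pr[\mathcal E]=0$. If $T\supseteq S$, then $T$ is live with probability $2^{s-k}$. Given this, each other term is live with probability at most $2^{c-k}$. By Harris's inequality, none of them is live with probability at least $(1-2^{c-k})^t\ge\gamma$. So $2^{-s}\Pr[\mathcal E]\ge\gamma2^{-k}$.

It remains to show that $\Pr[z\text{ is bad}]=o(2^{-k})$. For a bad $z$, a minimal cover consists of $j$ live terms, where $2\le j\le s$. It gives a partition of $S$ into nonempty sets $U_1,\dots,U_j$, with $U_i$ contained in the $i$th term. There are at most $j^s\le2^{sj}$ such ordered partitions. By **(C1)**, any $j$ terms have at least $jk-cj^2-s$ variables outside $S$. Therefore
$$\Pr[z\text{ is bad}]\le\sum_{j=2}^s2^{(c+2)sj}\max_{U_1,\dots,U_j}\ \prod_{i=1}^j\big(2^{-k}\deg(U_i)\big).\tag{2}$$

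Put $\rho=n^{-1/(2a)}$. By **(C2)**, every factor in the product is at most $\rho$. We claim that the product is at most $2^{-k}\rho^{j-1}\log^3n$. This is immediate if some $\deg(U_i)\le\log^3n$. Otherwise, using $s\ge4a$ and $s\ge j$, the product is at most
$$(12k/n)^s\le n^{-3s/4}\le n^{-a}n^{-s/2}\le2^{-k}\rho^j.$$
The choice of $\delta_1$ gives $2^{(c+2)s}\le\rho^{-1/4}$. Since $j-1\ge j/2$, the sum (2) is at most $2^{-k}\log^3n\sum_{j\ge2}\rho^{j/4}=o(2^{-k})$. ∎

## 4 Hypothesis formation from noisy coefficients

**Algorithm $\mathcal A_s$**

1. For each $S$ of size $s$, estimate $\mathbf E[y\chi_S(x)]$ to within $\gamma2^{-k}/8$. Mark $S$ if the estimate is at least $\gamma2^{-k}/2$.
2. For each $R$ of size $s-1$, let $V(R)=R\cup\{v: R\cup\{v\}\text{ is marked}\}$.
3. Output the OR of the conjunctions of all $k$-sets $V$ such that $V(R)=V$ for at least half of the $(s-1)$-subsets $R$ of $V$.

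For $s>c$, the running time and the SQ complexity are $n^{O(s)}$. With random examples, Hoeffding's inequality makes all estimates accurate with probability $1-o(1)$.

**Theorem 5.** *Suppose $f$ is regular and the estimates are accurate.*

1. *Under Massart noise of rate $\eta$, for $c<s\le\delta_1k$, the error of $\mathcal A_s$ is $O\big(s\,t\eta^2/\binom k{s-1}\big)$.*
2. *Under adversarial noise of rate $\eta$, the error of $\mathcal A_{c+1}$ is $O(t\eta^2\log t)$.*

*Proof.* Let $\Delta(x)=\mathbf E[y\mid x]-f(x)$, so that $|\Delta|=\eta_f$. Put $\mathcal W=\sum_{|S|=s}\hat\Delta(S)^2$. Call $S$ *wrong* if it is marked but lies in no term, or is unmarked but lies in a term. By Lemma 4, a wrong set has $|\hat\Delta(S)|\ge\gamma2^{-k}/4$. So the number $N_w$ of wrong sets is at most $16\gamma^{-2}4^k\mathcal W$.

Call $R$ *spoiled* if it lies in a wrong set. At most $sN_w$ sets are spoiled. By **(C1)**, each $R$ lies in at most one term. If $R$ is unspoiled, then $V(R)$ is that term, or is $R$ itself if there is none.

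A term missing from the output therefore contains at least $\frac12\binom k{s-1}$ spoiled sets, and these lie in no other term. Likewise, an output set $V$ that is not a term equals $V(R)$ for at least $\frac12\binom k{s-1}$ spoiled sets $R$. So there are at most $4sN_w/\binom k{s-1}$ missing or spurious terms. Each affects at most a $2^{-k}$ fraction of the inputs, and the error is $O\big(st\mathcal W/\binom k{s-1}\big)$.

For Massart noise, Parseval's identity gives $\mathcal W\le\eta^2$, which proves part 1.

For part 2 we use the hypercontractive inequality [O'D14, Chapter 9]: for $q\ge2$,
$$\sum_S(q-1)^{-|S|}\hat\Delta(S)^2\le\|\Delta\|_{q/(q-1)}^2.$$
Since $|\Delta|\le1$ and $\mathbf E|\Delta|\le\eta$, this gives $\mathcal W\le q^s\eta^{2-2/q}$. Take $q=\log t$. For $\eta\ge t^{-2}$ we get $\mathcal W\le16\eta^2\log^st$, as required. For smaller $\eta$, the bound at $t^{-2}$ already gives $N_w=0$. ∎

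## 5 Masking the terms

**5.1 Masks.** Let $1\le D\le k$, $1\le r\le t$ and $1/t\le\eta\le1/2$. Given $L:\{0,1\}^k\to\mathbb R$, put $H=\mathrm{AND}_k-L$. Call $L$ a *$(D,r,\eta)$-mask* if:

**(M1)** $\hat H(S)=0$ whenever $|S|<D$;

**(M2)** $L(1^k)\ge0$ and $\|L\|_\infty\le\eta/\log^3n$; and

**(M3)** $r\|L\|_2^2\le\eta^2/\log^3n$.

Fix a mask. Write $L_T(x)=L(x_T)$, $H_T(x)=H(x_T)$ and $\zeta=(k^2/n)^D$. Condition **(M2)** implies $|H|\le1$.

**Lemma 6.** *We have $\|\mathbf E_TH_T\|_2^2\le\zeta$. Moreover, $\mathbf E_T|\langle\phi,H_T\rangle|\le\zeta^{1/4}$ for every fixed $\phi$ with $|\phi|\le1$.*

*Proof.* By **(M1)**, $\langle H_T,H_{T'}\rangle$ vanishes unless $|T\cap T'|\ge D$. Its magnitude is at most $1$. So by (1), its mean and its second moment are both at most $\zeta$. The mean equals $\|\mathbf E_TH_T\|_2^2$. For the second claim, Cauchy–Schwarz gives
$$\mathbf E_T\langle\phi,H_T\rangle^2=\langle\phi\otimes\phi,\ \mathbf E_T[H_T\otimes H_T]\rangle\le\big(\mathbf E_{T,T'}\langle H_T,H_{T'}\rangle^2\big)^{1/2}\le\zeta^{1/2}.\qquad∎$$

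**5.2 Probabilistic analysis.** Call $x$ *good* for $T_1,\dots,T_r$ if
$$\Big|\sum_{i\le j}\ln\big(1+L_{T_i}(x)\big)-j\mu(x)\Big|\le\eta/4\qquad\text{for all }j\le r.\tag{3}$$

**Lemma 7.** *The probability $\xi$, over $x$ and $T_1,\dots,T_r$, that $x$ is not good is $O(t^4\zeta)$.*

*Proof.* Consider the two conditions
$$\big||x|-n/2\big|\le n/(4k),\qquad r\,|\mathbf E_TH_T(x)|\le\eta/16.$$
The first fails with probability at most $2e^{-n/(8k^2)}$. By Lemma 6 and Markov's inequality, the second fails with probability at most $256r^2\eta^{-2}\zeta\le256t^4\zeta$. Fix an $x$ satisfying both.

For a random $T$, each value of $x_T$ has probability at most
$$\Big(\frac{n/2+n/(4k)}{n-k}\Big)^k\le2^{1-k}.$$
By **(M3)**, it follows that $r\,\mathbf E_TL_T(x)^2\le2\eta^2/\log^3n$.

The variables $Z_i=\ln(1+L_{T_i}(x))$ are independent and identically distributed. We have $\mathbf E_TL_T(x)=\mu(x)-\mathbf E_TH_T(x)$, and $|\ln(1+u)-u|\le u^2$ for $|u|\le1/2$. Hence $r|\mathbf EZ_i-\mu(x)|\le\eta/8$.

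Also $|Z_i|\le2\eta/\log^3n$ and $\sum_i\mathbf EZ_i^2\le8\eta^2/\log^3n$. By Bernstein's inequality and a union bound, all partial sums are within $\eta/8$ of their means, except with probability $te^{-\Omega(\log^3n)}$. This gives (3). Since $\zeta\ge n^{-k}=2^{-O(\log^2n)}$, both exponentially small failure probabilities are at most $\zeta$. ∎

**5.3 The noise.** Let $f_0=T_{r+1}\vee\dots\vee T_t$, with $f_0=0$ if $r=t$. For $0\le j\le r$ define
$$W_j(x)=(1-\eta/2)\,e^{-r\mu(x)}\,(1-f_0(x))\prod_{i\le j}\big(1-H_{T_i}(x)\big),\qquad P_j=\min\{W_j,\ 1-\eta/4\}.$$
These functions are nonnegative, and $P_j$ does not depend on $T_{j+1},\dots,T_r$. Let $\mathcal D_j$ be the distribution in which $x$ is uniform and $\Pr[y=0\mid x]=P_j(x)$.

Suppose $x$ is good. Since $0\le1-H_T\le1+L_T$, inequality (3) gives $W_j(x)\le(1-\eta/2)e^{\eta/4}\le1-\eta/4$. Thus
$$P_j(x)=W_j(x)=P_{j-1}(x)\big(1-H_{T_j}(x)\big)\qquad\text{for good }x\text{ and }1\le j\le r.\tag{4}$$
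We compare $P_r(x)$ with $1-f(x)$ in three cases.

- If $f(x)=0$, every factor equals $1+L_{T_i}(x)$. So $P_r(x)\ge(1-\eta/2)e^{-\eta/4}\ge1-\eta$.
- If $f_0(x)=1$, then $P_r(x)=0$.
- If $T_i(x)=1$ for some $i\le r$, the $i$th factor is $L(1^k)\le\eta(1+L_{T_i}(x))$. So $P_r(x)\le\eta$.

Put $P(x)=P_r(x)$ for good $x$, and $P(x)=1-f(x)$ otherwise. Let $\mathcal D$ be the distribution with $x$ uniform and $\Pr[y=0\mid x]=P(x)$. The three cases show that, for every choice of terms, *$\mathcal D$ is $f$ with Massart noise of rate $\eta$*.

## 6 Proof of Theorem 1

**Theorem 8.** *Let $150a\le D\le k$ and $\log^3n\le r\le t$, and put $B=\sum_{j<D}\binom kj$. Suppose that*
$$B\,2^{-k}\sqrt{r\log^3n}\le\eta\le1/2.$$
*Then there is Massart noise of rate $\eta$ with the following property. For every SQ algorithm of complexity at most $n^{D/20}$, there are valid answers under which its error is at least $(1-o(1))\epsilon_0\,r/t$ with probability $1-o(1)$.*

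*Proof.* Let $L=2^{-k}\sum_{S\subseteq[k],\,|S|<D}\chi_S$, the low-degree part of $\mathrm{AND}_k$. Then $\|L\|_\infty=L(1^k)=B2^{-k}$, so $L$ is a $(D,r,\eta)$-mask. We use the noise of Section 5.3.

Fix $f_0$ and the algorithm's coins. Following the standard argument [Kea98], run the algorithm with exact answers from $\mathcal D_0$. The resulting queries and hypothesis $h$ are independent of $T_1,\dots,T_r$.

We first show that these answers are usually valid for $\mathcal D$. For a query $\psi$, put $\phi(x)=\psi(x,0)-\psi(x,1)$. Then $\mathbf E_{\mathcal D}\psi-\mathbf E_{\mathcal D_0}\psi=\langle\phi,P-P_0\rangle$. By (4), the function
$$P-P_0+\sum_{j\le r}P_{j-1}H_{T_j}$$
vanishes at good inputs, and its magnitude is at most $r+1$ everywhere. Since $P_{j-1}$ is independent of $T_j$, Lemmas 6 and 7 give
$$\mathbf E\,|\langle\phi,P-P_0\rangle|\le2(r+1)\xi+2r\zeta^{1/4}=O(t^5\zeta^{1/4})\le n^{6a-0.24D}\le n^{-D/5}.$$
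By Markov's inequality and a union bound, all the answers are valid except with probability $n^{-D/10}$. The oracle gives these answers whenever they are valid, and exact answers otherwise.

It remains to bound the error of $h$. Put $u=r/2^k$. If $f_0(x)=0$, then $f(x)=0$ with probability $(1-\mu(x))^r$. By Harris's inequality,
$$\Pr_x[f_0(x)=0]\ge(1-2^{-k})^{t-r}=(1-o(1))\epsilon_0e^u.$$
Using the estimate for $\mu$ in Section 2, the expected error of $h$ is at least
$$(1-o(1))\,\epsilon_0e^u\min\{e^{-u},1-e^{-u}\}\ge(1-o(1))\,\epsilon_0\,r/t.$$
Changing one term changes the error by at most $2^{1-k}$. By the Efron–Stein inequality, the error has variance $O(r4^{-k})=o((r/t)^2)$. Chebyshev's inequality completes the proof. ∎

Taking $r=t$ and $D$ a small multiple of $k$ gives the statement about rate $t^{-0.49}$ in Section 1.3.

**Theorem 1. [Formally]** *Let $(\log^3n)/t\le\epsilon\le1/10$, and suppose $\Lambda=t\eta^2/\epsilon\le t^{\delta_1/5}$. Let $D$ be the least positive integer with $(k/D)^D\ge\Lambda$.*

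1. *There is an algorithm, with running time and SQ complexity $n^{O(D)}$, that under any Massart noise of rate $\eta$ outputs a monotone DNF of error at most $\epsilon$ with probability $1-o(1)$.*
2. *If $D\ge15000a$, there is Massart noise of rate $\eta$ under which every SQ algorithm of complexity at most $n^{D/4000}$, given suitable valid answers, has error greater than $\epsilon$ with probability $1-o(1)$.*

*Proof.* The bound on $\Lambda$ ensures that $D$ exists and that $D\le\delta_1k/4$.

For part 1, run $\mathcal A_s$ with $s=\max\{c+1,2D+2\}\le\delta_1k$. For $j<s$ we have $\binom k{j+1}/\binom kj\ge k/(2s)$. Therefore
$$\binom k{s-1}\ge\binom kD\Big(\frac k{2s}\Big)^{s/2}\ge\Lambda\Big(\frac k{2s}\Big)^{s/2}.$$
By Lemma 3 and Theorem 5, the error is $O\big(\epsilon s(2s/k)^{s/2}\big)$. This is $O(\epsilon/k)$, because $2s/k\le1/2$.

For part 2, apply Theorem 8 with degree $\lfloor D/100\rfloor$ and $r=\lceil10\epsilon t\rceil\le11\epsilon t$. Put $K=k/D\ge2$. Then $B\le(100eK)^{D/100}\le K^{D/10}$. The function $(k/D)^D$ increases for $D\le k/e$, so $K^{D/2}\ge(k/8)^4\ge44\log^3n$. By the minimality of $D$, we have $\Lambda>K^{D-1}$. Hence
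$$B^24^{-k}r\log^3n\le44K^{D/5}(\epsilon/t)\log^3n\le\Lambda\epsilon/t=\eta^2,$$
and Theorem 8 applies. It gives error at least $(1-o(1))10\epsilon_0\epsilon>\epsilon$. ∎

A lower bound for one noise rate holds for all larger rates. So, for $\epsilon$ in the stated range, polynomial SQ complexity suffices exactly when $t\eta^2/\epsilon\le\log^{O(1)}n$.

## 7 Proof of Theorem 2

**7.1 The assumptions.** Circuits may be randomized. Real numbers are handled to $n$ bits of precision, and we ignore the exponentially small rounding errors.

**Assumption P (sparse noisy parity).** There is a constant $\nu\in(0,1/2)$ such that the following holds for every $C$, every sufficiently large constant $d$, and all large $N$. No circuit of size $N^C$ finds a random $d$-set $I\subseteq[N]$, with probability $1/2$, from uniform examples labeled by the parity on $I$, where each label is flipped independently with probability $\nu$.

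**Assumption L (subexponential LWE).** There is $\alpha\in(1/2,1)$ such that the following holds for all large $\lambda$. Let $q$ be the least prime above $\lambda^6$, let $\sigma=\lambda^{-5}$, and let $w\in\mathbb Z_q^\lambda$ be a uniform secret. Consider samples $(u,\ \langle u,w\rangle/q+e\bmod1)$, with $u$ uniform and $e\sim N(0,\sigma^2)$. No circuit of size $2^{\lambda^\alpha}$ distinguishes them from uniform samples with advantage $2^{-\lambda^\alpha}$.

The best known algorithms for the first problem take time $N^{\Omega(d)}$; see [FGKP09, Val15]. The second problem is Regev's [Reg09], and subexponential assumptions of this kind are used in [DKMR22, GVV22, Var26].

Say that noise *defeats* a learner if, with probability $1-o(1)$, the circuit it outputs has error at least $\epsilon_0-o(1)$.

**Theorem 2. [Formally]**

1. *Under Assumption P, for every $C$ there are $\delta>0$ and Massart noise of rate $n^{-\delta}$ that defeats every learner running in time $n^C$.*
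2. *Under Assumption L, for every $0<b<2-1/\alpha$ there is Massart noise of rate $2^{-\log^bn}$ that defeats every polynomial-time learner.*

**7.2 From one hidden conjunction to the whole formula.** Put $M=\lfloor n/k\rfloor$. For $d\le k$, put $\ell=\lfloor k/d\rfloor$.

A *$(d,\tau)$-hint* is given by a probability $p\ge2^{-\ell}$ and a function $\Psi:\{0,1\}^d\to[0,1]$. For a secret $i\in[M]^d$, a sample is a pair $(Y,\beta)$. Here $Y$ is a $d\times M$ array of independent bits of mean $p$, and the bit $\beta$ is $1$ with probability $\Psi(Y_{1,i_1},\dots,Y_{d,i_d})$. We require:

**(H1)** $\beta$ is independent of every $(d-1)$-tuple of the secret entries $Y_{g,i_g}$; and

**(H2)** $\Pr[\beta=1]\le\tau$ and $\Psi(1^d)\ge1-\tau$.

A *null* sample has the same two marginals, with $\beta$ independent of $Y$. The hint is *$C'$-secure* if no circuit of size $n^{C'}$ has advantage $n^{-C'}$ in distinguishing null samples from samples that share one uniform secret.

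**Lemma 9.** *For every $C$ there is $C'$ with the following property. Suppose $\eta=o(1)$, and there is a $C'$-secure $(d,\tau)$-hint with $d\ge C'$ and $2^{-\ell}\le\tau\le\eta^2/\log^5n$. Then there is Massart noise of rate $\eta$, determined by the hint and $\eta$, that defeats every learner running in time $n^C$.*

*Proof.* **Embedding the hint.** Write $k=k_1+\dots+k_d$ with every $k_g\ge\ell$, and put $p_g=2^{-k_g}\le p$. Choose uniformly random disjoint ordered tuples of variables $V_{g,v}$, of length $k_g$, for $g\in[d]$ and $v\in[M]$. The concatenation $T$ of $V_{1,i_1},\dots,V_{d,i_d}$ is a uniform random term.

Convert each array $Y$ to an input $x$ as follows. Independently for each $(g,v)$, set all variables of $V_{g,v}$ to $1$ with probability $Y_{g,v}\,p_g/p$. Otherwise give them a uniform pattern other than all ones. Set the unused variables uniformly. Then $x$ is exactly uniform.

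Let $A_g$ be the conjunction of $V_{g,i_g}$, and let $\theta=\Pr[\beta=0]\ge1-\tau$. The probability $\Pr[\beta=0\mid x]$ depends only on the independent bits $A_1,\dots,A_d$. By **(H1)**, its average over any one of these bits is the constant $\theta$. Its orthogonal expansion therefore has only a constant term and a top term:
$$\Pr[\beta=0\mid x]=\theta\big(1-H_T(x)\big),\qquad H_T=\kappa\prod_{g=1}^d\frac{A_g-p_g}{1-p_g},\tag{5}$$
for some number $\kappa$. If all $A_g=1$, then all the secret entries of $Y$ are $1$. Thus $\theta(1-\kappa)=1-\Psi(1^d)$, and $0\le1-\kappa\le2\tau$.

**The mask.** Regard (5) as defining $H$ on $\{0,1\}^k$, and put $L=\mathrm{AND}_k-H$. We check that $L$ is a $(d,t,\eta)$-mask. The $d$ factors have mean zero and use disjoint variables, which gives **(M1)**. We have $L(1^k)=1-\kappa\in[0,2\tau]$. Elsewhere $|L|=|H|\le\max_g p_g/(1-p_g)\le2\tau$. This gives **(M2)**.

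The $g$th factor has second moment $p_g/(1-p_g)$. Treating the point $1^k$ separately, we obtain
$$\|L\|_2^2\le2^{-k}\Big(4\tau^2+\prod_g(1-p_g)^{-1}-1\Big)\le2^{-k}(4\tau^2+2d\tau).$$
So $t\|L\|_2^2\le12k\tau\le\eta^2/\log^3n$, which is **(M3)**. We use the noise $\mathcal D$ of Section 5.3, with $r=t$.

**Removing the terms.** Let $m=n^C+n$. We compare $m$ samples from $\mathcal D_{j-1}$ with $m$ samples from $\mathcal D_j$, where the terms are random and are shared by all the samples.

Given $m$ hint samples or $m$ null samples, embed them as above, and draw $T_1,\dots,T_{j-1}$ independently. For each pair $(x,\beta)$, set $y=1$ if $\beta=1$. If $\beta=0$, set $y=0$ with probability $P_{j-1}(x)/\theta$, and $y=1$ otherwise. This is a valid probability, since $P_{j-1}\le1-\eta/4\le\theta$.

Null samples produce exactly $\mathcal D_{j-1}$. By (5), hint samples produce
$$\Pr[y=0\mid x]=P_{j-1}(x)\big(1-H_T(x)\big).$$
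Taking $T_j=T$, equation (4) shows that these $m$ samples are within statistical distance $m\xi$ of $m$ samples from $\mathcal D_j$. The same bound holds between $\mathcal D_t$ and $\mathcal D$.

Hence, for $C'$ large enough, a test of size $n^{O(C)}$ distinguishes $\mathcal D$ from $\mathcal D_0$ with advantage at most
$$t\,n^{-C'}+(t+1)m\xi.$$
This is $o(1)$ by Lemma 7, since $d\ge C'$.

**Testing a learner.** Fix a constant $\epsilon>0$. Run the learner, and accept if its hypothesis disagrees with at most an $\epsilon_0-\epsilon/2$ fraction of $n$ fresh labels.

We have $P_0(x)=\epsilon_0+o(1)$ for all but a $o(1)$ fraction of $x$, and $\epsilon_0<1/2$. So under $\mathcal D_0$ every hypothesis has disagreement at least $\epsilon_0-o(1)$, and the test accepts with probability $o(1)$. Under $\mathcal D$, a hypothesis of error at most $\epsilon_0-\epsilon$ has disagreement at most $\epsilon_0-\epsilon+\eta$, so it passes with probability $1-o(1)$. The learner therefore outputs such a hypothesis with probability $o(1)$. Since $\epsilon$ was arbitrary, the learner is defeated. ∎

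**7.3 Constructing hints.**

*Proof of Theorem 2, part 1.* Let $d$ be a large constant. Arrange $N=dM$ coordinates in a $d\times M$ array, and consider the parity on $I=\{(g,i_g):g\in[d]\}$. Take $\ell$ noisy examples. Let $Y_{g,v}=1$ if coordinate $(g,v)$ is $0$ in all of them, so that $p=2^{-\ell}$. Let $\beta=1$ if at most $(1/4+\nu/2)\ell$ of the labels are $1$.

The labels are uniform given any $d-1$ of the secret coordinates, which gives **(H1)**. If all the secret entries of $Y$ are $1$, the labels are just the noise bits. So Hoeffding's inequality gives **(H2)** with
$$\tau=\exp\big(-2(1/4-\nu/2)^2\ell\big)\ge2^{-\ell}.$$
A standard search-to-decision argument, given in Appendix A, shows that this hint is $C'$-secure when $d$ is large enough. Since $\tau=n^{-\Omega(1/d)}$, Lemma 9 applies with $\eta=n^{-\delta}$ for some $\delta>0$. ∎

For part 2, choose $b'$ and $b''$ with $b<b'<2-1/\alpha$ and $1/\alpha<b''<2-b'$. Put
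$$d=\lceil\log^{1-b'}n\rceil,\qquad\lambda=\lceil\log^{b''}n\rceil.$$
Then $d\to\infty$, $\ell=\Theta(\log^{b'}n)$ and $d+2\le\lambda$. Moreover,
$$2^{\lambda^\alpha}=n^{\omega(1)},\qquad q^\lambda/M^d=n^{-\omega(1)}.\tag{6}$$

The next lemma is a variant of the known reductions to LWE with binary or sparse secrets [GKPV10, Mic18, GVV22]. Appendix B proves the form we need.

**Lemma 10.** *Let $i\in[M]^d$ be a uniform secret. Consider samples $(X,X_0)$, where $X$ is a uniform $d\times M$ array over $\mathbb R/\mathbb Z$ and*
$$X_0=\sum_gX_{g,i_g}+e,\qquad e\sim N\big(0,(d+1)^2\sigma^2\big).$$
*Under Assumption L, circuits of size $\mathrm{poly}(n)$ distinguish these from uniform samples with advantage $n^{-\omega(1)}$.*

*Proof of Theorem 2, part 2.* Put $p_0=\lambda^{-2}$, and take $J=\lfloor\ell/(2\log\lambda)\rfloor$ samples as in Lemma 10. Let $Y_{g,v}=1$ if $X_{g,v}\in[0,p_0)$ in all of them, so that $p=p_0^J\ge2^{-\ell}$. Let $\beta=1$ if $X_0$ lies in the arc $[-p_0,(d+1)p_0)$ in all of them.

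The value $X_0$ is uniform given any $d-1$ of the secret entries. This gives **(H1)**, and also
$$\Pr[\beta=1]=((d+2)p_0)^J\le\lambda^{-J}\le2^{-\ell/3}.$$
If all the secret entries of $Y$ are $1$, then $\beta=0$ requires $|e|\ge p_0$ in some sample. Since $(d+1)\sigma\le\lambda^{-4}$, this has probability at most $2J\exp(-\lambda^4/2)\le2^{-\ell/3}$. So **(H2)** holds with $\tau=2^{-\ell/3}$.

By Lemma 10, the hint is $C'$-secure for every constant $C'$. Since $b'>b$, Lemma 9 applies with $\eta=2^{-\log^bn}$, for every $C$. ∎

## 8 Discussion

**Relation to previous results.** If $t\le n^{0.49}$, then by (1) the terms are disjoint with probability $1-o(1)$. Under its assumptions, Theorem 2 therefore shows that read-once monotone DNF are hard to learn under the uniform distribution with vanishing Massart noise. This extends the superpolynomial hardness in [DFT+15] from statistical queries to all algorithms, at a larger noise rate than theirs.

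**What remains open.** We have not proved that $t^{-1/2}$ is the threshold for all polynomial-time algorithms. In Theorem 2, the exponent $\delta$ shrinks as the running time grows.

The proof of Lemma 9 reduces the question to a single term. Take the mask of Theorem 8 with $r=t$, put $\theta=1/(1+\|L\|_\infty)$, and let $\Pr[\beta=0\mid x]=\theta(1-H_T(x))$ for a hidden random $T$. It would suffice to show that polynomial-size circuits cannot tell these pairs $(x,\beta)$ from independent ones. We do not know how to derive this from Assumption P or L.

## A Security of the parity hint

Examples with independent uniform labels produce null samples. So an attack on the hint gives a circuit of size $n^{O(C')}$ that distinguishes such examples from noisy parity examples with advantage $n^{-C'}$. Here the secret has one uniform coordinate in each row. Randomly permuting each row makes the acceptance probability the same for all such secrets.

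To test a coordinate $(g,v)$, replace it by a fresh uniform bit in every example. If it belongs to the secret, the labels become independent and uniform. Otherwise the distribution is unchanged. We can tell these cases apart with $n^{2C'+1}$ runs of the circuit, and so recover the secret with probability $1-o(1)$.

Now let $I$ be any $d$-subset of $[N]$. A random arrangement of the coordinates puts one element of $I$ in each row with probability at least $d!/d^d$. Try a large constant number of arrangements, and check each candidate on fresh examples. This finds $I$ with probability above $1/2$.

For large $N$, the whole circuit has size at most $N^{C''}$, where $C''$ does not depend on $d$. For large $d$ this contradicts Assumption P. ∎

## B Proof of Lemma 10

By (6) and a hybrid argument, LWE samples for polynomially many independent secrets, all using the same vectors $u$, are indistinguishable from uniform. This remains true if the noise variance is increased.

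Consider the following intermediate distribution. Choose independent uniform $w_{g,v}\in\mathbb Z_q^\lambda$, and put $w_0=\sum_gw_{g,i_g}$. For each sample, draw a uniform $u$ and set
$$X_{g,v}=\langle u,w_{g,v}\rangle/q+e_{g,v},\qquad X_0=\langle u,w_0\rangle/q-e_0,$$
where all errors are independent $N(0,(d+1)\sigma^2)$ variables. We compare it with each of the two distributions in the lemma.

*Uniform samples.* The maps $i\mapsto\sum_gw_{g,i_g}$ form a universal hash family. By the leftover hash lemma, the tuple $((w_{g,v}),w_0)$ is within statistical distance $\sqrt{q^\lambda/M^d}=n^{-\omega(1)}$ of uniform. So the secrets may be replaced by independent ones, and the samples are then indistinguishable from uniform.

*Noisy sums.* Fix $i$. Let $z_1,\dots,z_d$ be independent $N(0,\sigma^2)$ variables, and let $\Sigma$ be the covariance matrix of $(-\sum_gz_g,z_1,\dots,z_d)$. Its largest eigenvalue is $(d+1)\sigma^2$, and the all-ones vector lies in its kernel. So there is an independent centered Gaussian vector $(z'_0,\dots,z'_d)$ with covariance $(d+1)\sigma^2I-\Sigma$. The sum of its coordinates has variance $(d+1)^2\sigma^2$.

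Start with LWE values $y_{g,v}$ for the secrets $w_{g,v}$, with noise variance $\sigma^2$. Let $z_g$ be the error in $y_{g,i_g}$. For $v\ne i_g$, obtain $X_{g,v}$ by adding independent $N(0,d\sigma^2)$ noise to $y_{g,v}$. Also set
$$X_{g,i_g}=y_{g,i_g}+z'_g,\qquad X_0=\sum_gy_{g,i_g}-z'_0.$$
By the choice of covariance, this generates exactly the intermediate distribution.

Now replace all the $y_{g,v}$ by uniform values, which is an indistinguishable change. Then $X$ is uniform and independent of $z'$, and
$$X_0=\sum_{g=1}^dX_{g,i_g}-\sum_{g=0}^dz'_g.$$
This is the distribution in the lemma. ∎
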